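\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip,fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Viol}{\mathrm{Violations}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Optimal Accuracy--Fairness Frontier for\\
Individually Fair Learning with One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study individually fair online classification in the model of
\citet{BR23}. In each of $T$ rounds a learner applies a randomized policy over a
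class $\cH$ to $k$ individuals, sees the labels of those it accepts, and hears
from a panel of auditors about one unfairly treated pair, if there is one. The
best previous guarantee was $O(T^{2/3})$ regret with $O(T^{5/6})$ unfair rounds.
Against policies that are fair with margin $\epsilon$, and for $|\cH|\ge\log T$,
we obtain regret $O(k\sqrt{T\log|\cH|})$ with only
$O(\epsilon^{-2}\log|\cH|\log T)$ unfair rounds. More generally, if the auditors
have tolerance $\alpha$, any regret budget $R$ above this level can be met with
\[
O\left(\frac{\log|\cH|}{\epsilon^2}\,
\log\left(1+\Big(\frac{\epsilon kT}{\alpha R}\Big)^2\right)\right)
\]
unfair rounds, where the case $\epsilon=0$ is read as a limit. For sufficiently
large classes we prove a lower bound that matches this expression up to a
universal constant, even with full label feedback and a single known auditor.
Finally, for classes with a small separator set, an oracle-efficient algorithm
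attains the same dependence on $T$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A lender who turns an applicant away never finds out whether the loan would have
been repaid. Employers and admissions offices are in the same position: their own
decisions determine which outcomes they get to learn from. These are also
decisions in which people expect to be treated like others who resemble them.
\citet{DHPRZ12} formalized this expectation as \emph{individual fairness}, a
Lipschitz condition with respect to a measure of similarity. Since such a measure
is hard to write down, \citet{GJKR18} and \citet{BJW20} proposed to rely on
human auditors, who need only point to pairs of people they think were treated
too differently.

\citet{BR23} combined the two concerns in one online model, with one-sided labels
and changing panels of auditors. They showed that error regret and the number of
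unfair rounds can both be held to $O(T^{4/5})$, or to $\tilde O(T^{41/45})$ by an
oracle-efficient algorithm. \citet{B24} improved these rates to $O(T^{2/3})$ for
regret and $O(T^{5/6})$ for unfair rounds. Under such guarantees the fraction of
rounds that draw a complaint vanishes very slowly. How many complaints does an
accurate learner really have to incur?

We show that logarithmically many are enough, at no cost in the order of the
regret, when the benchmark policies are fair with a fixed margin. We also
determine how the answer varies with the margin and with the regret the learner
is willing to accept.

\subsection{Overview of Results}

Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:reduction} proves our
main result, Theorem~\ref{thm:main}, which turns any suitably stable rule for
selecting hypotheses into a fair learner. Its regret bound holds with high
probability against adaptive environments, and its bound on violations holds on
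every run. Section~\ref{sec:specific} applies it to exponential weights and to an
oracle-efficient perturbed leader; Table~\ref{tab:rates} lists the resulting
rates. Section~\ref{sec:lower} proves that the trade-off obtained with exponential
weights is optimal in $T$, $R$, $k$, $\alpha$, $\epsilon$ and $\log|\cH|$
simultaneously, over the range stated in Corollary~\ref{cor:frontier}. In
particular the factor $\log T$ is necessary, and without a margin the best common
exponent for regret and violations is $2/3$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
 & Regret & Unfair rounds & Oracle-efficient\\
\hline
\citet{BR23}, Exp2 & $T^{4/5}$ & $T^{4/5}$ & no\\
\citet{BR23}, perturbed leader & $T^{41/45}$ & $T^{41/45}$ & yes\\
\citet{B24} & $T^{2/3}$ & $T^{5/6}$ & yes\\
\hline
This paper, fixed margin $\epsilon>0$ & $T^{1/2}$ & $\log T$ & yes\\
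This paper, no margin & $T^{2/3}$ & $T^{2/3}$ & yes\\
\hline
\end{tabular}
\caption{Dependence on $T$ under one-sided feedback. Logarithmic factors are
omitted from the earlier bounds, and $\log\log T$ factors from ours. Oracle
efficiency assumes a small separator set throughout.}
\label{tab:rates}
\end{table}

The upper bound rests on two observations. First, a complaint separates the
deployed policy from every benchmark policy by $\epsilon$. The learner can
therefore answer it with an update of size about $\epsilon$, however small its
learning rate for accuracy is. Second, a learner that does so can receive many
complaints only while it is \emph{more accurate} than every benchmark policy. This
surplus pays for a restart with half the learning rate for accuracy. The surplus
doubles with each restart, so there are only logarithmically many restarts.

\subsection{Related Work}

The closest papers are \citet{BR23}, whose model and shifted loss we use, and
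\citet{B24}. The latter extends panels to monotone auditing schemes and adjusts a
Lagrange multiplier online. Its arXiv version gives the frontier
$(T^{2/3+2b},T^{5/6-b})$, $0\le b\le1/6$, for regret and violations under
one-sided feedback, and $(T^{1/2+2b},T^{3/4-b})$, $0\le b\le1/4$, under full
feedback. For a fixed margin our bounds improve on both. Encoding a reported pair
as a linear loss is due to \citet{BJW20}. \citet{GJKR18} did obtain logarithmically
many violations, but for linear stochastic payoffs, a Mahalanobis metric, and an
auditor who reports every violating pair. We need none of these assumptions.
One-sided feedback goes back to \citet{HLL00}.

In online convex optimization with adversarial constraints, \citet{SV24} obtain
$O(\sqrt T)$ regret and $O(\sqrt T\log T)$ cumulative violation, and \citet{BMV26}
reduce the violation to $O(T^{1/3})$ in dimension two. \citet{SV24} weight the
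constraints exponentially in the violation accumulated so far, and our halving
schedule is a relative of that idea. These results bound the total magnitude of
the violations, so dividing by a margin still leaves a polynomial number of
rounds. Our response to a single complaint follows the margin analysis of
multiplicative updates begun by \citet{L88}. The factor $\epsilon^{-2}\log|\cH|$ in
our lower bound is analogous to the iteration lower bound of \citet{KY15}.

Our oracle-efficient rule is the separator-based perturbed leader of
\citet{SKS16}, whose semi-bandit bound in this setting is of order $T^{2/3}$. Its
multiplicative stability is the privacy argument of \citet{NRW19}. Stability of
this kind is used to bound regret by \citet{AJLMT19}, \citet{WHMA22} and
\citet{BS25}. We estimate losses by geometric resampling followed by a logarithmic
transformation, both taken from \citet{NB16}. \citet{BH26} recently obtained
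oracle-efficient $\tilde O(\sqrt T)$ regret for unconstrained contextual bandits
with i.i.d.\ contexts; here the contexts are adversarial.

\section{Preliminaries}\label{sec:prelim}

Let $\cH$ be a class of $N\ge2$ hypotheses $h:\cX\to\{0,1\}$. As in \citet{BR23},
it contains a constant hypothesis, which we call $h_0$. A policy
$\pi\in\Delta\cH$ puts mass $\pi[h]$ on $h$ and accepts $x$ with probability
$\pi(x)=\sum_h\pi[h]h(x)$. For $f\in\mathbb R^\cH$ we write
$\ip{\pi}{f}=\sum_h\pi[h]f(h)$. Throughout, $T,k\ge2$, $0<\alpha\le1$ and
$0\le\epsilon\le\alpha$. Logarithms are natural unless a base is shown.

\subsection{Individual Fairness and Panels}

An auditor holds a symmetric function $d:\cX^2\to[0,1]$, and at tolerance $\alpha$
objects to $\pi$ on $(x,x')$ if $\pi(x)-\pi(x')>d(x,x')+\alpha$. A panel of $m$
auditors objects if at least a fraction $\gamma\in(0,1]$ of its members do. Let
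$d^t(x,x')$ be the $\lceil\gamma m\rceil$-th smallest distance given to $(x,x')$ by
the panel of round $t$. At every tolerance $\alpha$, that panel objects exactly
when
\begin{equation}\label{eq:violation}
\pi(x)-\pi(x')>d^t(x,x')+\alpha .
\end{equation}
This is the representative auditor of \citet{BR23}. We use only
\eqref{eq:violation} and $d^t\ge0$. Our results thus also cover monotone auditing
schemes, which \citet{B24} shows to have the same form.

\subsection{Online Learning with One-Sided Feedback}

Algorithm~\ref{alg:protocol} describes the interaction. The environment may base
its choices on the whole history and on the current policy.

\begin{algorithm}[ht]
\caption{The Learning Protocol}\label{alg:protocol}
\For{$t=1,\dots,T$}{
The learner deploys $\pi^t\in\Delta\cH$\;
The environment picks individuals $x^t_1,\dots,x^t_k$, labels
$y^t_1,\dots,y^t_k\in\{0,1\}$ and a panel, and reveals only the individuals\;
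The learner draws $h^t\sim\pi^t$ and sees $y^t_i$ for those $i$ with
$h^t(x^t_i)=1$\;
If $\pi^t$ satisfies \eqref{eq:violation} on some pair of these individuals, then
$I^t=1$ and the panel reports an arbitrary such pair $(\rho^t_1,\rho^t_2)$;
otherwise $I^t=0$\;
}
\end{algorithm}

\begin{definition}[Fair policies]
For $\beta\ge0$, let $Q_\beta$ be the set of $q\in\Delta\cH$ with
$q(x^t_i)-q(x^t_l)\le d^t(x^t_i,x^t_l)+\beta$ for all $t\in[T]$ and $i,l\in[k]$.
\end{definition}

This set is determined in hindsight, and always contains $h_0$.

\begin{definition}[Regret and violations]
Let $\Err^t(\pi)=\sum_{i=1}^k\Pr_{h\sim\pi}[h(x^t_i)\ne y^t_i]$. We set
\[
\Reg_\epsilon=\sum_{t=1}^T\Err^t(\pi^t)
-\min_{q\in Q_{\alpha-\epsilon}}\sum_{t=1}^T\Err^t(q),
\qquad \Viol=\sum_{t=1}^TI^t .
\]
\end{definition}

These are the two quantities bounded by \citet{BR23}. We call $\epsilon$ the
\emph{margin}. We will work with their shifted loss, normalized as
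\[
\ell^t(h)=\frac1k\sum_{i=1}^k\Big[(1-y^t_i)h(x^t_i)+\tfrac12\big(1-h(x^t_i)\big)\Big].
\]
The $i$-th bracket equals $\frac12(\mathbf 1[h(x^t_i)\ne y^t_i]+1-y^t_i)$. Hence, for
all policies $\pi,q$,
\begin{equation}\label{eq:shift}
\Err^t(\pi)-\Err^t(q)=2k\ip{\pi-q}{\ell^t},\qquad |\ip{\pi-q}{\ell^t}|\le\tfrac12 .
\end{equation}

\paragraph{Resampled deployment}
An oracle-based learner can sample from its distribution $P^t$, but may be unable
to show the auditors its exact probabilities. \citet{BR23} therefore also consider
the following variant. The environment makes its choices knowing $P^t$. The learner
then draws independent hypotheses from $P^t$ and takes $\pi^t$ to be their
empirical distribution. Predictions, audits, errors and violations all refer to
$\pi^t$. We call this \emph{resampled} deployment, and call the choice
$\pi^t=P^t$ in Algorithm~\ref{alg:protocol} \emph{direct} deployment. Our upper
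bounds hold for both.

\section{Reduction to Stable Selection Rules}\label{sec:reduction}

We first isolate what we need from a method of choosing hypotheses, and then build
a fair learner on top of it.

\subsection{Stable Selection Rules}

\begin{definition}[Stable rule]\label{def:stable}
A map $P:\mathbb R^\cH\to\Delta\cH$ is a stable rule with cost $D_0\ge0$ if:
\begin{enumerate}
\item[(S1)] For all $F,f\in\mathbb R^\cH$ with $0\le f\le u$, and all $h\in\cH$, we have
$P(F+f)[h]\ge e^{-u}P(F)[h]$.
\item[(S2)] For every finite sequence $f_1,\dots,f_n\in\mathbb R^\cH$ and every
$q\in\Delta\cH$,
\[
\sum_{i=1}^n\ip{P(f_1+\dots+f_i)}{f_i}\le D_0+\sum_{i=1}^n\ip{q}{f_i}.
\]
\end{enumerate}
\end{definition}

For example, exponential weights is a stable rule with cost $\log N$
(Lemma~\ref{lem:ew}).

\subsection{Reduction}

Fix a stable rule, a regret budget $R$ and a confidence parameter
$\delta\in(0,1)$. Put
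\begin{equation}\label{eq:D}
\delta'=\frac{\delta}{2\log_2T+4},\qquad
D=D_0+\log N+2\log\frac1{\delta'},\qquad r_j=\frac{2^jR}{7k}\quad(j\ge0).
\end{equation}
Note that $D\ge1$. Let $J$ be the least $j\ge0$ with $r_j>T$. The learner works in
epochs. Epoch $j<J$ has an accuracy rate $\eta_j$, a working margin $\theta_j$, a
fairness rate $\lambda_j$, a quota $M_j$ of complaints, and a sample size $n_j$:
\[
\eta_j=\frac D{r_j},\quad
\theta_j=\max\Big\{\epsilon,\frac{\alpha r_j}T\Big\},\quad
\lambda_j=\frac{\theta_j}{20},\quad
M_j=\Big\lceil\frac{480D}{\theta_j^2}\Big\rceil,\quad
n_j=\Big\lceil\frac8{\theta_j^2}\log\frac{2kT}{\delta'}\Big\rceil .
\]
Observe that $0<\theta_j\le\alpha$. In a round $t$ of epoch $j$, the learner forms
an accuracy update and a fairness update,
\begin{align}
f^t(h)&=\frac1k\sum_{i=1}^k\Big[(1-y^t_i)h(x^t_i)\log(1+\eta_jW^t_i)
+\frac{\eta_j}2\big(1-h(x^t_i)\big)\Big],\label{eq:f}\\
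g^t(h)&=\begin{cases}\lambda_j\big(1+h(\rho^t_1)-h(\rho^t_2)\big)&\text{if }I^t=1,\\
0&\text{if }I^t=0.\end{cases}\label{eq:g}
\end{align}
The weights $W^t_i$ are defined in Algorithm~\ref{alg:main}. They are zero for
rejected individuals, so $f^t$ depends only on observed labels.

\begin{algorithm}[ht]
\caption{Fair Learning from a Stable Rule}\label{alg:main}
Set $j\leftarrow0$ and $F\leftarrow0\in\mathbb R^\cH$\;
\For{$t=1,\dots,T$}{
\eIf{$j=J$}{Deploy $\pi^t=P^t=h_0$\;}{
Set $P^t=P(F)$, and deploy it directly or by resampling with $n_j$ draws\;
Predict with $h^t\sim\pi^t$, and receive the labels of accepted individuals and the
panel's report\;
\For{$i=1,\dots,k$}{
If $h^t(x^t_i)=0$, set $W^t_i=0$. Otherwise draw fresh hypotheses from $P^t$ until
one accepts $x^t_i$, and let $W^t_i$ be the number drawn\;}
Set $F\leftarrow F+g^t+f^t$, using \eqref{eq:f} and \eqref{eq:g}\;
If epoch $j$ has now had $M_j$ complaints, set $j\leftarrow j+1$ and
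$F\leftarrow0$\;
}}
\end{algorithm}

The trade-off between the two objectives is described by the function
\[
\Psi(\epsilon,w)=\frac{\log(1+\epsilon^2w^2)}{\epsilon^2}\quad(\epsilon>0),
\qquad\Psi(0,w)=w^2 .
\]

\begin{theorem}\label{thm:main}
Let $P$ be a stable rule, let $D$ be as in \eqref{eq:D}, and let
$R\ge23k\sqrt{DT}$. Against every environment, and under either form of deployment,
Algorithm~\ref{alg:main} satisfies:
\begin{enumerate}
\item \textbf{Accuracy:} $\Reg_\epsilon\le R$ with probability at least $1-\delta$.
\item \textbf{Fairness:}
$\Viol\le O\big(D\cdot\Psi(\epsilon,\frac{kT}{\alpha R})\big)$ on every run, with a
universal implied constant.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first two control the randomness of the
estimates, and the third converts complaints into negative regret. Let $E_j$ be the
set of rounds in epoch $j$; whether $t\in E_j$ is determined before round $t$. Let
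$\E_t$ denote expectation given the past and the environment's choices in round
$t$, before any of the learner's draws in that round. For rounds in epochs $j<J$,
define
\[
a^t=\ip{P^t}{f^t},\qquad u^t=\max_hf^t(h),\qquad X^t=e^{-u^t}a^t,\qquad
Y^t=X^t-(X^t)^2 .
\]

\begin{lemma}\label{lem:moments}
In a round $t$ of epoch $j<J$, for every $h\in\cH$,
\[
\E_t\exp\big(f^t(h)-\eta_j\ell^t(h)\big)\le1
\qquad\text{and}\qquad
\E_t\exp\big(\eta_j\ip{P^t}{\ell^t}-10\eta_j^2-Y^t\big)\le1 .
\]
\end{lemma}

\begin{proof}
We omit the indices $t,j$ where no confusion can arise, and put $p_i=P^t(x_i)$. Under
either form of deployment the conditional law of $h^t$ is $P^t$. Thus
$W_i=h^t(x_i)G_i$, where the $G_i$ are geometric with parameters $p_i$ and are
independent of each other and of $h^t$. If $p_i=0$, then $W_i=0$ almost surely. If
$p_i,p_l>0$ and $i\ne l$, then
\[
\E W_i=1,\qquad \E W_i^2=\frac{2-p_i}{p_i},\qquad
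\E[W_iW_l]=\frac{\Pr[h^t(x_i)=h^t(x_l)=1]}{p_ip_l}\le\frac1{p_l}.
\]
So in all cases, including $i=l$,
\begin{equation}\label{eq:W}
\E W_i\le1,\qquad p_i\E W_i=p_i,\qquad p_l\E[W_iW_l]\le2 .
\end{equation}

For the first claim, put $c_i=(1-y_i)h(x_i)\in\{0,1\}$. By convexity,
\[
\exp\big(f(h)-\eta\ell(h)\big)\le\frac1k\sum_{i=1}^k
\exp\big(c_i(\log(1+\eta W_i)-\eta)\big).
\]
The expectation of each summand is either $1$ or $e^{-\eta}(1+\eta\E W_i)\le1$.

For the second claim, we use $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$. The lower
estimate and \eqref{eq:W} give $p_i\E\log(1+\eta W_i)\ge\eta p_i-\eta^2$, so
\[
\E a\ge\eta\ip{P^t}{\ell}-\eta^2 .
\]
The upper estimate gives $u\le\frac\eta k\sum_i(W_i+\frac12)$ and
$a\le\frac\eta k\sum_l(p_lW_l+\frac12)$. By \eqref{eq:W},
\[
\E[ua]\le\eta^2\big(2+\tfrac12+\tfrac12+\tfrac14\big)=\tfrac{13}4\eta^2 .
\]
Since $X\le ue^{-u}<1$, we have $0\le Y\le X\le a\le u$. It follows that
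$Y^2\le ua$ and that $Y\ge(1-u)a-a^2\ge a-2ua$. Therefore
\[
\E e^{-Y}\le\E\big[1-Y+\tfrac12Y^2\big]\le1-\E a+\tfrac52\E[ua]
\le1-\eta\ip{P^t}{\ell}+10\eta^2\le e^{-\eta\ip{P^t}{\ell}+10\eta^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all $j<J$ and all
$q\in\Delta\cH$:
\begin{align}
\sum_{t\in E_j}\ip q{f^t}&\le\eta_j\sum_{t\in E_j}\ip q{\ell^t}+\log(N/\delta'),
\label{eq:e1}\\
\sum_{t\in E_j}Y^t&\ge\eta_j\sum_{t\in E_j}\ip{P^t}{\ell^t}-10\eta_j^2T-\log(1/\delta'),
\label{eq:e2}\\
|\pi^t(x^t_i)-P^t(x^t_i)|&\le\theta_j/4\qquad\text{for all }t\in E_j,\ i\in[k],
\label{eq:e3}\\
\sum_{t=1}^T\big(\Err^t(\pi^t)-\Err^t(P^t)\big)&\le kr_0 .\label{eq:e4}
\end{align}
\end{lemma}

\begin{proof}
The assumption on $R$ gives $r_0\ge\sqrt{10DT}\ge1$, so $J\le\log_2T+1$. Fix $j$ and
$h$. For each of the two exponentials in Lemma~\ref{lem:moments}, the running
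product over the rounds of $E_j$ is a nonnegative supermartingale starting at $1$.
By Markov's inequality, \eqref{eq:e2} fails with probability at most $\delta'$, and
\eqref{eq:e1} fails for the point mass on $h$ with probability at most $\delta'/N$.
If \eqref{eq:e1} holds for all point masses, then by linearity it holds for every
$q$, including one chosen in hindsight.

Under direct deployment, \eqref{eq:e3} and \eqref{eq:e4} are trivial. Under
resampling, Hoeffding's inequality shows that each of the at most $kT$ inequalities
in \eqref{eq:e3} fails with probability at most
$2\exp(-n_j\theta_j^2/8)\le\delta'/(kT)$. The summands in \eqref{eq:e4} are
martingale differences, each conditionally confined to an interval of length $k$.
By the Azuma--Hoeffding inequality, their sum exceeds
$k\sqrt{T\log(1/\delta')/2}\le kr_0$ with probability at most $\delta'$. The total
failure probability is at most $(2J+2)\delta'\le\delta$.
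\end{proof}

\begin{lemma}\label{lem:epoch}
Let $V_j=\sum_{t\in E_j}I^t$. On the event of Lemma~\ref{lem:event}, for all $j<J$
and all $q\in Q_{\alpha-\epsilon}$,
\[
\sum_{t\in E_j}\ip{P^t-q}{\ell^t}\le3r_j-6r_j\frac{V_j}{M_j}.
\]
\end{lemma}

\paragraph{High-level proof idea}
On the fairness updates, each complaint puts the learner behind a fair comparator
by about $\lambda_j\theta_j$, while the instability it causes costs only about
$\lambda_j^2$. Since (S2) bounds the regret on the two kinds of update together, the
learner must be ahead by the difference on the accuracy updates.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Write $\eta,\theta,\lambda$ for the parameters of epoch $j$. We begin by giving the
comparator margin $\theta$. Let $\kappa=r_j/T\le1$ and $q'=(1-\kappa)q+\kappa h_0$. For
any two individuals $x,x'$ of any round $t$,
\[
q'(x)-q'(x')\le(1-\kappa)\big(d^t(x,x')+\alpha-\epsilon\big)
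\le d^t(x,x')+\alpha-\max\{\epsilon,\kappa\alpha\}.
\]
Thus $q'\in Q_{\alpha-\theta}$. Moreover, by \eqref{eq:shift},
\begin{equation}\label{eq:mix}
\sum_{t\in E_j}\ip{q'-q}{\ell^t}\le\kappa T/2=r_j/2 .
\end{equation}
If $t\in E_j$ and $I^t=1$, then \eqref{eq:violation} and \eqref{eq:e3} give
$P^t(\rho^t_1)-P^t(\rho^t_2)>d^t(\rho^t_1,\rho^t_2)+\alpha-\theta/2$. Hence, for all
$t\in E_j$,
\begin{equation}\label{eq:gap}
\ip{P^t-q'}{g^t}\ge\lambda\theta I^t/2 .
\end{equation}

Let $F^t$ be the value of $F$ at the start of round $t$. We have
$0\le g^t\le2\lambda I^t$ and $0\le f^t\le u^t$, so (S1) yields
\begin{align*}
\ip{P(F^t+g^t)}{g^t}&\ge e^{-2\lambda}\ip{P^t}{g^t}\ge\ip{P^t}{g^t}-4\lambda^2I^t,\\
\ip{P(F^t+g^t+f^t)}{f^t}&\ge e^{-2\lambda I^t}X^t\ge X^t-2\lambda I^tX^t
\ge Y^t-\lambda^2I^t .
\end{align*}
The last step uses $2\lambda I^tX^t\le\lambda^2I^t+(X^t)^2$. Now apply (S2), with
comparator $q'$, to the realized updates of the epoch, listing $g^t$ before $f^t$ in
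each round. Together with the last display and \eqref{eq:gap}, this gives
\[
\sum_{t\in E_j}Y^t+\Big(\frac{\lambda\theta}2-5\lambda^2\Big)V_j
\le D_0+\sum_{t\in E_j}\ip{q'}{f^t}.
\]
The coefficient of $V_j$ equals $\theta^2/80$. Substituting \eqref{eq:e1} and
\eqref{eq:e2},
\[
\eta\sum_{t\in E_j}\ip{P^t-q'}{\ell^t}+\frac{\theta^2}{80}V_j\le D+10\eta^2T\le2D,
\]
where the last inequality holds because $r_j^2\ge10DT$. Finally, divide by
$\eta=D/r_j$, use $\theta^2/(80D)\ge6/M_j$, and add \eqref{eq:mix}.
\end{proof}

With these lemmas in hand, the theorem follows by summing over epochs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Assume the event of Lemma~\ref{lem:event}, and let
$q\in Q_{\alpha-\epsilon}$. Let $j$ be the epoch containing round $T$. Each earlier
epoch $i$ has $V_i=M_i$, so by Lemma~\ref{lem:epoch} it contributes at most $-3r_i$
to $\sum_t\ip{P^t-q}{\ell^t}$. Epoch $j$ contributes at most $3r_j$. For $j<J$ this
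follows from the same lemma, and for $j=J$ from \eqref{eq:shift} and $r_J>T$. Hence
\[
\sum_{t=1}^T\ip{P^t-q}{\ell^t}\le3r_j-3\sum_{i<j}r_i=3r_0 .
\]
By \eqref{eq:shift} and \eqref{eq:e4}, $\Reg_\epsilon\le6kr_0+kr_0=R$.

\emph{Fairness.} The constant hypothesis never draws a complaint. With
$w=kT/(\alpha R)$, we therefore have, on every run,
\[
\Viol\le\sum_{j<J}M_j\le481D\sum_{j<J}\theta_j^{-2}
\le481\cdot49\,D\sum_{j\ge0}\min\{\epsilon^{-2},4^{-j}w^2\}.
\]
If $\epsilon=0$, the last sum is $\frac43w^2$. Otherwise it equals
$\epsilon^{-2}\sum_{j\ge0}\min\{1,4^{-j}z\}$, where $z=\epsilon^2w^2$. This series is
$\frac43z$ for $z\le1$, and is at most $\log_4z+\frac73$ for $z>1$. In both cases it
is at most $5\log(1+z)$, which completes the proof.
\end{proof}

\section{Multi-Criteria Guarantees for Specific Algorithms}\label{sec:specific}

We now supply two stable rules. The first gives the best statistical guarantee, and
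the second accesses $\cH$ only through an optimization oracle.

\subsection{Exponential Weights}

\begin{lemma}\label{lem:ew}
The rule $P(F)[h]\propto e^{-F(h)}$ is stable with cost $\log N$.
\end{lemma}

\begin{proof}
Adding $f$ with $0\le f\le u$ multiplies each weight by at least $e^{-u}$ and does
not increase the sum of the weights. This proves (S1). For (S2), let
$F_i=f_1+\dots+f_i$ and $Z_i=\sum_he^{-F_i(h)}$. By Jensen's inequality,
$\ip{P(F_i)}{f_i}\le\log\ip{P(F_i)}{e^{f_i}}=\log(Z_{i-1}/Z_i)$. These bounds sum to
$\log N-\log Z_n\le\log N+\min_hF_n(h)$.
\end{proof}

\begin{theorem}\label{thm:ew}
With exponential weights, Theorem~\ref{thm:main} holds with
$D=O(\log(N\log_2(2T)/\delta))$. In particular, Algorithm~\ref{alg:main} can
guarantee either of the following with probability at least $1-\delta$:
\begin{enumerate}
\item \textbf{With a given margin $\epsilon>0$:} $\Reg_\epsilon=O(k\sqrt{DT})$ and
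$\Viol=O(\epsilon^{-2}D\log T)$.
\item \textbf{Without a margin, for $T\ge D$:}
$\Reg_0=O(kD^{1/3}(T/\alpha)^{2/3})$ and $\Viol=O(D^{1/3}(T/\alpha)^{2/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The value of $D$ follows from Lemma~\ref{lem:ew} and \eqref{eq:D}. For the first
item take $R=23k\sqrt{DT}$, and note that $\epsilon kT/(\alpha R)\le\sqrt T$. For the
second take $\epsilon=0$ and $R=23kD^{1/3}(T/\alpha)^{2/3}$, which is at least
$23k\sqrt{DT}$ because $T\ge D$ and $\alpha\le1$.
\end{proof}

Since $\Reg_\epsilon\le\Reg_0$, the second guarantee covers all
$\epsilon\in[0,\alpha]$ at once, as the $T^{4/5}$ guarantee of \citet{BR23} does.

\subsection{The Separator-Perturbed Leader}

We make the same two assumptions as \citet{BR23}. First, the learner has a
\emph{separator set} $S\subseteq\cX$ of size $s$, meaning that any two hypotheses
disagree somewhere on $S$. In particular $N\le2^s$. Second, it has an oracle that,
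given points $z_i$ and real weights $c_i$, returns a hypothesis minimizing
$\sum_ic_ih(z_i)$.

Let $(\xi_z)_{z\in S}$ be independent, each with density $\frac1{2s}e^{-|\xi|/s}$, and
let $P(F)$ be the law of the minimizer of
\[
h\mapsto F(h)+\sum_{z\in S}\xi_zh(z).
\]
The minimizer is almost surely unique because $S$ is a separator set.

\begin{theorem}\label{thm:ftpl}
With this rule, Theorem~\ref{thm:main} and both items of Theorem~\ref{thm:ew} hold
with
\[
D=O\Big(s^{3/2}\sqrt{\log N}+\log\big(\log_2(2T)/\delta\big)\Big).
\]
The expected number of oracle calls per round is at most $k+1$ under direct
deployment. Under resampled deployment it is at most
\[
k+O\Big(\min\Big\{\frac1{\epsilon^2},\Big(\frac{kT}{\alpha R}\Big)^2\Big\}
\log\frac{kT}\delta\Big).
\]
\end{theorem}

For a fixed margin, the expected number of calls per round thus grows only
logarithmically in $T$. The algorithm of \citet{B24} for one-sided feedback makes a
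number of order $T^{1/3}$. The theorem rests on the next lemma, which combines
arguments of \citet{KV05}, \citet{SKS16} and \citet{NRW19}.

\begin{lemma}\label{lem:ftpl}
The separator-perturbed leader is stable with cost $6s^{3/2}\sqrt{\log N}$.
\end{lemma}

\begin{proof}
For (S1), fix $h$ and $f$ with $0\le f\le u$. Translate the noise by setting
$\xi'_z=\xi_z+u(1-2h(z))$. For every $h'\ne h$,
\[
\sum_{z\in S}(\xi'_z-\xi_z)\big(h'(z)-h(z)\big)
=u\,|\{z\in S:h'(z)\ne h(z)\}|\ge u\ge f(h)-f(h').
\]
So if $h$ is the unique minimizer for $(F,\xi)$, it is also the unique minimizer for
$(F+f,\xi')$. The translation has $\ell_1$ norm $su$, so the density at $\xi'$ is at
least $e^{-u}$ times the density at $\xi$. Integrating proves (S1).

For (S2), fix the noise, put $f_0(h)=\sum_z\xi_zh(z)$, and let $\hat h_i$ minimize
$f_0+\dots+f_i$. Induction on $n$ gives
$\sum_{i=0}^nf_i(\hat h_i)\le\min_h\sum_{i=0}^nf_i(h)$. Consequently
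\[
\sum_{i=1}^nf_i(\hat h_i)\le\sum_{i=1}^n\ip q{f_i}+\max_hf_0(h)-\min_hf_0(h).
\]
Taking expectations and using the symmetry of the noise proves (S2) with cost
$2\E\max_hf_0(h)$. For $\nu>0$ with $\nu^2\le\frac12$, we have
$\E e^{\nu\xi_z/s}=(1-\nu^2)^{-1}\le e^{2\nu^2}$. By Jensen's inequality,
\[
\E\max_hf_0(h)\le\frac s\nu\log\sum_h\E e^{\nu f_0(h)/s}
\le\frac s\nu\big(\log N+2s\nu^2\big).
\]
The choice $\nu^2=\log N/(2s)$ is allowed since $N\le2^s$. It bounds the cost by
$4\sqrt2\,s^{3/2}\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftpl}]
The value of $D$ follows from Lemma~\ref{lem:ftpl} and $\log N\le s$. The two
choices of $R$ are as in Theorem~\ref{thm:ew}. By \eqref{eq:f} and \eqref{eq:g},
$F(h)$ is always a constant plus a weighted sum of values of $h$, so a draw from
$P(F)$ takes one oracle call. Deployment takes one draw, or $n_j\le n_0$ draws under
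resampling. The weights take $\sum_iW^t_i$ further draws, which is at most $k$ in
expectation by \eqref{eq:W}. Epoch $J$ makes no calls.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

In this section we show that $\Psi$ is the true frontier for the protocol of
Algorithm~\ref{alg:protocol}. The lower bound holds for every sequence of deployed
policies. It therefore applies even if the learner sees all labels and knows the
auditor's distance function. The parameters introduced here are independent of
those in Section~\ref{sec:reduction}.

\subsection{A Lower Bound on Violations}

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1/8$, $0\le\epsilon\le\alpha$ and $k\le R\le kT/10$. Put
$w=kT/(\alpha R)$ and $\tau=\max\{\epsilon,10/w\}$, and let
$N\ge\tau^{-18}(\log_2T)^2$. There are a class of at most $N$ hypotheses, including
a constant one, and a deterministic environment with one fixed auditor, such that
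every run of Algorithm~\ref{alg:protocol} satisfies
\[
\Reg_\epsilon>R\qquad\text{or}\qquad
\Viol\ge\min\big\{T/2,\ c\log N\cdot\Psi(\epsilon,w)\big\}.
\]
Here $c>0$ is a universal constant.
\end{theorem}

We will need a small set of sign vectors whose mixtures can produce any small bias
in each of many coordinates. The proof is in Appendix~\ref{app:cube}.

\begin{lemma}\label{lem:cube}
For integers $n,L\ge1$, there is a set $\Xi\subseteq\{-1,1\}^{nL}$ of size at most
$16n^42^L$ whose convex hull contains $[-1/\sqrt{3n},1/\sqrt{3n}]^{nL}$.
\end{lemma}

\paragraph{High-level proof idea}
The game has phases, each with its own qualified individual. If the learner accepts
this individual with probability above a threshold, the environment produces a pair
on which the policy is unfair. In hindsight, Lemma~\ref{lem:cube} gives a policy
that is slightly above the threshold and yet fair on all pairs of the current phase.
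So a learner who stays at or below the threshold for long has large regret. In
earlier phases this comparator must stay slightly below the threshold. Doubling the
length allowed to each phase outweighs that loss, and leaves room for
logarithmically many phases.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Since $R\le kT/10$, we have $\tau\le\alpha$. Set
\[
K=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\quad
n=\Big\lfloor\frac1{48\tau^2}\Big\rfloor,\quad
L=\Big\lfloor\frac{\log_2N}2\Big\rfloor,\quad
B=\Big\lfloor\log_2\Big(1+\frac{w\tau}{10}\Big)\Big\rfloor,\quad
b=\Big\lfloor\frac R{kK\tau}\Big\rfloor+1 .
\]
Then $n,L,B\ge1$, $K\ge4$ and $K\ge1/(3\alpha)$. Also $B\le\log_2T$, since
$w\tau\le kT/R\le T$ and $T\ge10$. Because $R/(kK\tau)\ge2$, we have
$b\le\frac32R/(kK\tau)\le\frac92T/(w\tau)$. Hence
\begin{equation}\label{eq:b}
kK\tau b>R,\qquad (2^B-1)b\le T/2 .
\end{equation}
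Let $M=nL$, and take $\Xi$ from Lemma~\ref{lem:cube}. Its convex hull contains
$[-4\tau,4\tau]^M$.

\emph{The class.} The domain consists of a filler $x_\varnothing$, individuals
$x_0,\dots,x_{B-1}$, and two individuals $x^+_\omega,x^-_\omega$ for each
\[
\omega=(i,z,v,\sigma)\in\{0,\dots,B-1\}\times[M]\times[K]\times\{-1,1\}.
\]
The auditor's distance is $1$ if exactly one of the two individuals is
$x_\varnothing$, and $0$ otherwise. The class contains the constant $0$, and one
hypothesis $h$ for each
$(j,e,e',u,\xi)\in\{0,\dots,B-1\}\times\{0,1\}^2\times[K]\times\Xi$. This hypothesis has
$h(x_\varnothing)=0$, $h(x_j)=e$, and $h(x_i)=e'$ for $i\ne j$. On the remaining
individuals, $h(x^\pm_\omega)=\mathbf 1[G_h(\omega)=\pm1]$, where
\[
G_h(i,z,v,\sigma)=\begin{cases}h(x_i)&\text{if }v=u,\\
\sigma\xi_z\mathbf 1[i=j]&\text{if }v\ne u.\end{cases}
\]
The size of the class is at most $1+64BKn^42^L\le B\tau^{-9}\sqrt N\le N$.

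For a policy $\pi$, put $G_\pi(\omega)=\pi(x^+_\omega)-\pi(x^-_\omega)$, which extends
$G_h$ linearly. For all $i$ and $z$,
\begin{equation}\label{eq:average}
\frac1{2K}\sum_{v,\sigma}G_\pi(i,z,v,\sigma)=\frac{\pi(x_i)}K ,
\end{equation}
since this holds for every hypothesis, including the constant one.

\emph{The environment.} It goes through phases $i=0,\dots,B-1$. In phase $i$, it
responds to $\pi^t$ in one of two ways.
\begin{enumerate}
\item If $\pi^t(x_i)\le K\alpha$, it plays an \emph{accuracy round}, presenting $k$
copies of $x_i$ with label $1$.
\item Otherwise it plays an \emph{audit round}. If this is the $z$-th audit round
of the phase, it uses \eqref{eq:average} to choose $\omega=(i,z,v,\sigma)$ with
$G_{\pi^t}(\omega)>\alpha$. It presents $x^+_\omega$ with label $0$, $x^-_\omega$
with label $1$, and $k-2$ fillers with label $0$. The learner incurs a violation.
\end{enumerate}
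A phase is completed after $M$ audit rounds. If phase $i$ reaches $2^ib$ accuracy
rounds first, the environment \emph{halts}. After halting, or after completing all
phases, it presents only fillers with label $0$.

\emph{If the environment halts, the regret exceeds $R$.} Suppose it halts in phase
$j$, and let $\sigma_z$ be the sign chosen in the $z$-th audit round of that phase.
Define a policy $q$ by fixing the first index to $j$ and drawing $e,e',u,\xi$
independently, with $u$ uniform and
\[
\E e=K(\alpha+\tau),\qquad \E e'=K(\alpha-\tau),\qquad
\E\xi_z=-\frac{2\tau K}{K-1}\,\sigma_z\quad\text{for each $z$ used in phase $j$}.
\]
The first two means lie in $[0,1]$. The others have absolute value at most $4\tau$,
so a suitable distribution on $\Xi$ exists. We have
\[
G_q(i,z,v,\sigma)=\frac{q(x_i)}K+\frac{K-1}K\,\sigma\,\E[\xi_z]\,\mathbf 1[i=j],
\]
which equals $\alpha-\tau$ on every pair that was presented, whether in phase $j$ or
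earlier. As $0\le\alpha-\tau\le\alpha-\epsilon$, the policy $q$ meets the constraints on
these pairs in both directions. Every other pair within a round consists of
identical individuals or has distance $1$. Thus $q\in Q_{\alpha-\epsilon}$.

In an audit round, any policy $\pi$ has error $1+G_\pi(\omega)$, so the learner's
error exceeds that of $q$. In an accuracy round of phase $i$, the learner's error
minus that of $q$ is $k(q(x_i)-\pi^t(x_i))$. This is at least $kK\tau$ if $i=j$, and
at least $-kK\tau$ if $i<j$. Filler rounds contribute nothing. By \eqref{eq:b},
\[
\Reg_\epsilon\ge kK\tau\Big(2^jb-\sum_{i<j}2^ib\Big)=kK\tau b>R .
\]

\emph{If it does not halt, there are many violations.} By \eqref{eq:b}, there are at
most $T/2$ accuracy rounds. So if time runs out before all phases are completed,
there are at least $T/2$ audit rounds. Otherwise the number of audit rounds is $BnL$.
Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
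\[
BnL\ge\frac{\log_2N}{768}\cdot\frac{\log_2(1+w\tau/10)}{\tau^2}.
\]
If $\epsilon w\le10$, the last fraction equals $w^2/100\ge\Psi(\epsilon,w)/100$. If
$\epsilon w>10$, then $\tau=\epsilon$, and the fraction is at least
$\Psi(\epsilon,w)/20$ because $1+y^2\le(1+y)^2\le(1+y/10)^{20}$ for $y\ge0$.
\end{proof}

\subsection{The Optimal Frontier}

Let $V^*$ be the least $v$ with the following property. For every class of at most
$N$ hypotheses that includes a constant one, some learner in
Algorithm~\ref{alg:protocol} achieves $\Reg_\epsilon\le R$ and $\Viol\le v$ with
probability at least $1/2$ against every environment.

\begin{corollary}\label{cor:frontier}
There is a universal constant $C$ such that, under the assumptions of
Theorem~\ref{thm:lower} and for $R\ge Ck\sqrt{T\log N}$,
\[
V^*=\Theta\Big(\min\Big\{T,\ \log N\cdot\Psi\Big(\epsilon,\frac{kT}{\alpha R}\Big)\Big\}\Big),
\]
with universal implied constants. The same holds under full label feedback.
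\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply
Theorem~\ref{thm:main} with exponential weights and $\delta=1/2$. Since
$N\ge(\log_2T)^2$, we have $D=O(\log N)$. Also $\Viol\le T$ on every run.
\end{proof}

\begin{remark}[On Smaller Regret Budgets]
The restriction on $R$ is needed up to a constant, by the usual random-label
argument (see, e.g., \citealp{BPS09}). Suppose $L=\lfloor\log_2N\rfloor\le T$. Take all
labelings of $L$ points, extended by $0$ to a filler. Present each point for
$n=\lfloor T/L\rfloor$ rounds, as $k$ copies with a common label, and then present
fillers. Every policy is fair. With uniformly random labels, the learner has
expected error $knL/2$. By \eqref{eq:khintchine} below, the best hypothesis does
better by at least $\frac k2L\sqrt{n/3}\ge k\sqrt{TL/24}$ in expectation. The
conditional expectation of the final regret does not depend on the learner's future
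policies. An environment that sees $\pi^t$ can choose each label so that this
conditional expectation does not decrease, and so forces regret at least
$k\sqrt{TL/24}$ on every run.
\end{remark}

\section{Conclusion and Future Directions}

In the range covered by Corollary~\ref{cor:frontier}, hidden labels and unknown,
changing panels together cost only a constant factor in the worst-case number of
violations, relative to full labels and one known auditor. Several questions
remain. Our oracle-efficient bounds have $s^{3/2}\sqrt{\log N}$ in place of
$\log N$, and we bound the number of oracle calls only in expectation. Can the
Gaussian perturbations of \citet{BS25} narrow the first gap under one-sided
feedback? Our lower bound uses the environment's ability, in
Algorithm~\ref{alg:protocol}, to choose individuals after seeing the audited policy.
We have not shown it for resampled deployment or for stochastic arrivals, where
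fewer violations may suffice. Finally, the lower bound concerns the worst class of a
given size. Which property of a particular class determines its frontier?

\appendix
\section{Omitted Details from Section \ref{sec:lower}}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
We use the standard construction of four-wise independent signs. Take a field of
characteristic two whose size lies between $n$ and $2n$. Evaluate a uniformly random
polynomial of degree at most three at $n$ distinct elements, and apply a balanced
map from the field to $\{-1,1\}$. The resulting vector $a\in\{-1,1\}^n$ has uniform,
four-wise independent coordinates, and its support $A$ has size at most $16n^4$.

For nonzero $v\in\mathbb R^n$, we have $\E\ip av^2=\|v\|_2^2$ and
$\E\ip av^4\le3\|v\|_2^4$. H\"older's inequality gives
\begin{equation}\label{eq:khintchine}
\E|\ip av|\ge\frac{(\E\ip av^2)^{3/2}}{(\E\ip av^4)^{1/2}}
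\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|_1}{\sqrt{3n}} .
\end{equation}
The same calculation applies to fully independent signs. Let
$\Xi=\{(\sigma_1a,\dots,\sigma_La):a\in A,\ \sigma\in\{-1,1\}^L\}$. For any
$v=(v_1,\dots,v_L)\in(\mathbb R^n)^L$,
\[
\max_{\xi\in\Xi}\ip\xi v=\max_{a\in A}\sum_{l=1}^L|\ip a{v_l}|
\ge\sum_{l=1}^L\E|\ip a{v_l}|\ge\frac{\|v\|_1}{\sqrt{3n}} .
\]
The right-hand side is the maximum of $\ip\cdot v$ over the cube in the statement.
Hence no hyperplane strictly separates a point of that cube from the convex hull of
$\Xi$, and the cube lies in the hull.
\end{proof}

\end{document}
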